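# Accelerated Coordinate Descent in $\tilde O(\epsilon^{-1/3})$ Passes for High-Dimensional Problems by Mixing Stochastic Greedy and Random Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many data passes are needed to minimize an average of $n$ smooth convex functions on $\mathbb R^d$ plus an $\ell_1$ or other separable convex regularizer. A pass consists of $n$ sample gradients or $d$ partial derivatives. Let each function be $L_1$-smooth in the $\ell_1$-norm, let $R$ be a known bound on the $\ell_1$-norm of a solution, and let $\kappa=L_1R^2/\epsilon$. Accelerated stochastic methods in this geometry need $\tilde O(1+\sqrt{\kappa/n})$ passes. We give a randomized algorithm that needs $\tilde O(1+(\kappa/n)^{1/3}+\sqrt{\kappa/d})$ passes in expectation, with no structural assumption on the functions. When $\kappa\ge5n$ and $d\ge n^{2/3}\kappa^{1/3}$, this is optimal up to logarithms among zero-respecting methods, which move a coordinate only after seeing a nonzero derivative in it. In particular, for $n=1$ and $5\le\kappa\le d^3$, the complexity of such methods is $\tilde\Theta(d\kappa^{1/3})$ partial derivatives. We also obtain a linear rate under quadratic growth, and running-time bounds for linear models and zero-sum games with sparse columns.

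## I. INTRODUCTION

The cost of a first-order method is often measured in passes over the data. Acceleration reduces the error after $S$ passes from order $1/S$ to order $1/S^2$ [1]. Sampling training examples [2, 3] and sampling coordinates [4, 5] improve the constant in this rate, but not its exponent. Greedy coordinate descent replaces the Euclidean norm of the solution by its $\ell_1$-norm, at the price of a full gradient for each selection [6].

Song, Cui, Xia and Jiang [7] combined acceleration, sampling and greedy selection in their algorithm ASGCD. Its rate is again $1/S^2$, as is that of the accelerated semi-greedy method in [8]. This paper asks whether that exponent is the best that these strategies can deliver together. In high dimension it is not.

We consider the problem

$$\min_{x\in\mathbb R^d}\Big\{F(x)=f(x)+\psi(x)\Big\},\qquad f=\frac1n\sum_{j=1}^nf_j,\qquad \psi(x)=\sum_{i=1}^d\psi_i(x_i).\tag{1}$$

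The functions $\psi_i:\mathbb R\to\mathbb R$ are convex and known. The case studied in [7] is $\psi=\lambda\|\cdot\|_1$. Each $f_j$ is convex and differentiable, and for all $x,x'$,

$$\|\nabla f_j(x)-\nabla f_j(x')\|_\infty\le L_1\|x-x'\|_1,\qquad \|\nabla f(x)-\nabla f(x')\|_\infty\le T_1\|x-x'\|_1,\tag{2}$$

where $T_1\le L_1$. We are given these constants, a point $x_0$ and a number $R$ such that some minimizer satisfies $\|x^*-x_0\|_1\le R$. Put

$$\kappa_L=L_1R^2/\epsilon,\qquad \kappa_T=T_1R^2/\epsilon .$$

An algorithm may make two kinds of queries, at points of its choice:

- a *sample query* returns $\nabla f_j(x)$ and costs $1/n$ of a pass;
- a *coordinate query* returns $\nabla_if(x)$ and costs $1/d$ of a pass.

Our main result, Theorem 2, is an accelerated mixed coordinate descent (AMCD) algorithm. Table I compares it with earlier methods.

TABLE I. PASSES NEEDED FOR ERROR $\epsilon$, UP TO LOGARITHMIC FACTORS.

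| Method | Passes |
|---|---|
| Accelerated random coordinate descent [4, 5] | $1+\sqrt{T_1\lVert x^*-x_0\rVert_2^2/\epsilon}$ |
| ASGCD, as analyzed in [7] | $1+\sqrt{\kappa_L}$ |
| Accelerated variance reduction in $\ell_1$ geometry [3] | $1+\sqrt{\kappa_L/n}$ |
| **AMCD (Theorem 2)** | $1+(\kappa_L/n)^{1/3}+\sqrt{\kappa_T/d}$ |
| **Zero-respecting lower bound (Theorem 3)** | $\min\{d,(\kappa_L/n)^{1/3}\}$, if $\kappa_L\ge5n$ |

Thus $\tilde O(S)$ passes give error $L_1R^2/(nS^3)$ for every $1\le S\le d/n$. Coordinate queries are what makes the higher exponent possible. With full gradients alone, deterministic methods cannot improve on $1/S^2$ over a high-dimensional $\ell_1$-ball, apart from logarithms [9].

The algorithm divides the work between the two selection rules. Random selection moves coordinates whose size is already known within a constant factor. Stochastic greedy selection finds the coordinates that must grow beyond that range. It receives an $\ell_1$ budget of only $R/S$ per outer iteration, which reduces the condition number it faces by a factor $S$. If this budget is too small, we shorten the accelerated step. A potential argument shows that this happens only $\tilde O(S)$ times.

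The closest precedent is the bound of Carmon, Jambulapati, Jin and Sidford [10], who minimize a maximum of $d$ linear functions over a Euclidean ball with $\tilde O(d\epsilon^{-2/3}+\sqrt d/\epsilon)$ evaluations. This has the form of our bound with $n=1$ and $\kappa=\epsilon^{-2}$, but relies on that particular structure. Karmarkar, O'Carroll and Sidford solve matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products [11], and study the total work for linear separation in [12]. Rates of order $1/S^3$ on the $\ell_1$-ball were recently proved for quadratics [13] and for general convex functions [14, 15]. Those results use the Euclidean smoothness constant, which can be as large as $dT_1$.

Several of our tools are borrowed. Charging short steps to the movement of the iterates comes from Monteiro–Svaiter and ball acceleration [16, 10]. The Bregman form of the proximal step is from [17], and momentum damping is from [18]. The inner solver uses the damped coordinate step of SDCA [19] and the SVRG estimator with random snapshots [20, 21]. What we add is the division of the proximal step into a box and a small $\ell_1$ budget, and a solver that treats both parts at once.

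Notations: $[d]=\{1,\dots,d\}$. Inequalities, minima and positive parts $(\cdot)_+$ of vectors are taken coordinatewise. For differentiable convex $\varphi$, let $D_\varphi(x,x')=\varphi(x)-\varphi(x')-\langle\nabla\varphi(x'),x-x'\rangle$. Logarithms are natural. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in the dimensions and condition numbers. All proofs are in the Appendix.

## II. THE MCD ALGORITHM

This section defines the subproblem of one outer iteration and solves it by mixed coordinate descent (MCD).

### A. A reformulation on the nonnegative orthant

**Lemma 1.** *Problem (1) reduces to a problem in $2d$ variables of the form*

$$\min_{x\ge0}\ \{F(x)=f(x)+\psi(x)\},\qquad\text{with a minimizer satisfying }\|x^*\|_1\le R.\tag{3}$$

*The constants in (2) are unchanged, $\psi$ remains separable and convex, and each query is simulated by one query of the same kind. If the original regularizer is $\lambda\|\cdot\|_1$ and $x_0=0$, the new regularizer is linear.*

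In describing the algorithms we work with (3) and again call its dimension $d\ge2$. Set

$$\Lambda=\log(d+1),\qquad\sigma=\frac Rd,\qquad B(x,z)=\sum_{i=1}^d\Big[(x_i+\sigma)\log\frac{x_i+\sigma}{z_i+\sigma}-x_i+z_i\Big].$$

Here $B$ is the Bregman divergence of a shifted entropy.

### B. The subproblem and its properties

The subproblem is specified by vectors $y,z\ge0$, a weight $\Gamma\ge0$, and parameters $\alpha,W>0$. Let $\gamma>0$ solve $\gamma^2=\alpha(\Gamma+\gamma)$, and define

$$H_j(s)=(\Gamma+\gamma)f_j\Big(\frac{\Gamma y+\gamma s}{\Gamma+\gamma}\Big),\qquad H=\frac1n\sum_jH_j.$$

In the $\ell_1$-norm, $H_j$ is $\alpha L_1$-smooth and $H$ is $\alpha T_1$-smooth.

We write $s=u+w$, where $u$ lies in a box and $w$ has a small budget:

$$b_i=e(z_i+\sigma)-\sigma,\qquad\mathcal U=\{u:0\le u\le b\},\qquad\mathcal W=\{w\ge0:\|w\|_1\le W\}.$$

With the slack variable $w_0=W-\sum_{i=1}^dw_i$, let

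$$\chi(w)=\frac1{8\Lambda}\sum_{i=0}^dw_i\log\frac{(d+1)w_i}{W}.$$

On $\mathcal W$ we have $0\le\chi\le W/8$. By Pinsker's inequality, $\chi$ is $\mu$-strongly convex in the $\ell_1$-norm, where $\mu=1/(8\Lambda W)$. Put

$$h(u)=B(u,z)+\gamma\psi(u)=\sum_ih_i(u_i),\qquad r(w)=\gamma\big[\psi(b+w)-\psi(b)\big]+\chi(w).$$

The subproblem is

$$\min_{u\in\mathcal U,\ w\in\mathcal W}\ \{P(u,w)=H(u+w)+h(u)+r(w)\}.\tag{4}$$

For $g\in\mathbb R^d$ let $Q_g(u,w)=\langle g,u+w\rangle+h(u)+r(w)$. We measure accuracy by the gap

$$G(u,w)=Q_g(u,w)-\min_{\mathcal U\times\mathcal W}Q_g,\qquad g=\nabla H(u+w),$$

which can be computed in one pass. A small gap makes $u+w$ act as a proximal point against all competitors that exceed the box by at most $W$.

**Lemma 2.** *Suppose $G(u,w)\le W/8$. Let $s=u+w$ and $g=\nabla H(s)$. Then every $s'\ge0$ with $\|(s'-b)_+\|_1\le W$ satisfies*

$$\langle g,s\rangle+\gamma\psi(s)\le\langle g,s'\rangle+\gamma\psi(s')+B(s',z)+W/4.$$

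### C. The mixed coordinate descent algorithm

The frequencies of the steps are determined by

$$\rho_i=1+\alpha T_1(b_i+\sigma),\qquad m=1+\frac{32\alpha L_1}{\mu},\qquad\rho=1+m+\sum_{i=1}^d\rho_i.\tag{5}$$

---

**Algorithm 1** $(s,g)=\mathrm{MCD}(y,z,\Gamma,\alpha,W)$

Let $(u,w)$ minimize $Q_{\nabla H(z)}$ over $\mathcal U\times\mathcal W$. Set $v=w$, $\tilde s=u+w$ and $\tilde g=\nabla H(\tilde s)$.

Repeatedly perform one of the following steps, chosen independently. In each step, $s$ is the current value of $u+w$.

1) *Coordinate step $i$*, with probability $\rho_i/\rho$ for each $i\in[d]$:
$$\hat u_i=\arg\min_{0\le t\le b_i}\{t\nabla_iH(s)+h_i(t)\},\qquad u_i\leftarrow u_i+(\hat u_i-u_i)/\rho_i.$$

2) *Greedy step*, with probability $m/\rho$: draw $j\in[n]$ uniformly and set, in this order,
$$\hat g=\tilde g+\nabla H_j(s)-\nabla H_j(\tilde s),$$
$$v\leftarrow\arg\min_{v'\in\mathcal W}\{\langle\hat g,v'\rangle+r(v')+mD_\chi(v',v)\},\qquad w\leftarrow w+(v-w)/m.$$

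3) *Snapshot*, with probability $1/\rho$: set $\tilde s=s$ and $\tilde g=\nabla H(s)$. If $G(u,w)\le W/8$, **return** $(s,\tilde g)$.

---

**Remark 1.** *If $\psi(x)=\lambda\sum_ix_i$, all minimizations have closed forms. The greedy step is*

$$v_i^+\ \propto\ v_i^{m/(m+1)}\exp\Big(-\frac{8\Lambda(\hat g_i+\gamma\lambda)}{m+1}\Big),$$

*where the exponential is omitted for the slack coordinate and the total mass is $W$. This is a softmax form of the Gauss–Southwell rule, applied to a running average of sample gradients.*

Let $(u^\circ,w^\circ)$ solve (4). Write $\Delta=P(u,w)-P(u^\circ,w^\circ)$, and let $\tilde\Delta$ be the value of $\Delta$ when $\tilde s$ was last set. All three steps are analyzed with the potential

$$V=\Delta+\Big(1+\frac1m\Big)D_\chi(w^\circ,v)+\frac12\tilde\Delta.$$

**Lemma 3.** *Given the current state, one step of Alg. 1 satisfies $\mathbb E[V^+]\le\big(1-\frac1{4\rho}\big)V$.*

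**Theorem 1.** *Let $Z=\|b\|_1+2W$ and $\ell=\log(2+\alpha T_1Z^2/W)$. Alg. 1 stops almost surely, at a pair with $G(u,w)\le W/8$. In expectation it performs $O(\ell)$ snapshots, $O(m\ell)$ greedy steps, and $O(\rho_i\ell)$ steps in each coordinate $i$.*

## III. THE AMCD ALGORITHM

The outer loop takes a mirror step with the gradient returned by MCD. It shortens that step whenever the result would fall outside the range of Lemma 2.

---

**Algorithm 2** AMCD, with an integer parameter $S\ge1$

Set $W=R/S$, $\alpha=32R\Lambda/(\epsilon S^2)$, $\Gamma=0$ and $y=z=0$.

**repeat** until $S$ long iterations have been completed

1) Define $\gamma$ and $b$ as in Section II-B, and compute $(s,g)=\mathrm{MCD}(y,z,\Gamma,\alpha,W)$.

2) For $\theta\ge0$, let
$$z(\theta)=\arg\min_{x\ge0}\{\theta\langle g,x\rangle+\theta\gamma\psi(x)+B(x,z)\},\qquad\mathrm{ex}(\theta)=\|(z(\theta)-b)_+\|_1.$$

3) If $\mathrm{ex}(1/2)\le W$, take $\theta=1/2$ (a *long* iteration). Otherwise take $\theta\in(0,1/2)$ with $W/2\le\mathrm{ex}(\theta)\le W$ (a *short* iteration).

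4) Set $y\leftarrow\dfrac{\Gamma y+\theta\gamma s}{\Gamma+\theta\gamma}$, $\ z\leftarrow z(\theta)$, $\ \Gamma\leftarrow\Gamma+\theta\gamma$.

**Output:** $y$.

---

The choice in step 3 is possible because $\mathrm{ex}$ is continuous and $\mathrm{ex}(0)=0$. Steps 2–4 make no queries. Progress is measured by

$$\Psi=\Gamma\big(F(y)-F(x^*)\big)+B(x^*,z).$$

**Lemma 4.** *A long iteration increases $\Psi$ by at most $W/8$, and a short iteration decreases it by at least $W/8$. Consequently there are at most $10\Lambda S$ iterations, and throughout the run*

$$\Psi\le2R\Lambda,\qquad\sum_i(b_i+\sigma)\le20R\Lambda.$$

**Theorem 2.** *Suppose the $f_j$ are convex and satisfy (2), $\psi$ is finite, separable and convex, and a minimizer lies within $\ell_1$-distance $R$ of $x_0$. Then AMCD stops almost surely, and its output has error at most $\epsilon$. Its expected number of passes is*

$$O\left(\Lambda\log(2+\Lambda\kappa_T)\Big[S+\frac{\Lambda^2\kappa_L}{nS^2}+\frac{\Lambda^2\kappa_T}{dS}\Big]\right).\tag{6}$$

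*For $S=\lceil(\kappa_L/n)^{1/3}+\sqrt{\kappa_T/d}\,\rceil$, this equals*

$$\tilde O\left(1+\Big(\frac{L_1R^2}{n\epsilon}\Big)^{1/3}+\sqrt{\frac{T_1R^2}{d\epsilon}}\right).\tag{7}$$

The last term of (7) is at most the middle one when $d\ge n^{2/3}\kappa_L^{1/3}$. If $R=\|x^*-x_0\|_1$, the last term also never exceeds the bound for accelerated random coordinate descent in Table I, since $\|x\|_1^2\le d\|x\|_2^2$.

**Remark 2.** *Any smooth convex $f$ can be treated as a single component, with $n=1$ and $L_1=T_1$. A full gradient consists of $d$ partial derivatives. Hence for $1\le\kappa_T\le d^3$, AMCD uses $\tilde O(d\kappa_T^{1/3})$ partial derivatives in expectation. For every $n$, it stores only $O(d)$ numbers.*

Theorem 2 allows any starting point, so the algorithm can be restarted.

**Corollary 1.** *Let $X^*\ne\emptyset$ be the solution set of (1). Suppose we know $\nu>0$ and $\epsilon_0\ge F(x_0)-F(x^*)$ such that*

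$$F(x)-F(x^*)\ge\frac\nu2\min_{x'\in X^*}\|x-x'\|_1^2\quad\text{whenever }F(x)-F(x^*)\le\epsilon_0.$$

*Then error $\epsilon<\epsilon_0$ is reached in an expected number of passes*

$$\tilde O\Big(1+\Big(\frac{L_1}{n\nu}\Big)^{1/3}+\sqrt{\frac{T_1}{d\nu}}\Big)\cdot\Big\lceil\log_2\frac{\epsilon_0}\epsilon\Big\rceil.$$

## IV. OPTIMALITY AND RUNNING TIME

### A. A matching lower bound

Take $x_0=0$ and $\psi=\lambda\|\cdot\|_1$. Following [22], call a randomized algorithm *zero-respecting* if its query points and its output are supported on coordinates in which an earlier answer was nonzero. The nonzero entries may be chosen in any way.

This is weaker than the span assumption in the classical lower bounds for gradient and coordinate methods [1, 23]. It covers proximal gradient methods, cyclic, random and greedy coordinate descent, and ASGCD.

**Theorem 3.** *Let $d\ge2$, $\kappa_L\ge5n$ and $0\le\lambda\le\epsilon/(5R)$. There is a distribution over instances of (1), with convex quadratic $L_1$-smooth components, $T_1=L_1/n$ and $\|x^*\|_1\le R$, with the following property. Every zero-respecting algorithm that attains error $\epsilon$ with probability at least $1/2$ uses*

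$$\Omega\big(\min\{d,(\kappa_L/n)^{1/3}\}\big)$$

*passes in expectation. AMCD is zero-respecting. It is therefore optimal in this class, up to logarithmic factors, when $d\ge n^{2/3}\kappa_L^{1/3}$.*

**Remark 3.** *We do not claim optimality among algorithms that query arbitrary points. Nor do we determine whether the last term of (7) is needed when $d<n^{2/3}\kappa_L^{1/3}$.*

### B. Sparse linear models and games

Theorem 2 counts queries. Its single-component version also gives running-time bounds when real arithmetic, exponentials and logarithms have unit cost. Let $A\in\mathbb R^{n\times d}$ have $N$ nonzero entries, at most $c$ in each column, and no zero row or column.

**Corollary 2.** *Let $F(x)=\frac1n\sum_j\phi_j((Ax)_j)+\lambda\|x\|_1$, where each $\phi_j$ is convex and $\phi_j'$ is $1$-Lipschitz and computable in constant time. Let $T_1=\max_i\|Ae_i\|_2^2/n$, let $R\ge\|x^*\|_1$ be given, and assume $\kappa_T\ge1$. Then error $\epsilon$ is attained in expected time*

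$$\tilde O\big(N\kappa_T^{1/3}+\sqrt{cN\kappa_T}\big).$$

This covers the Lasso and $\ell_1$-regularized logistic regression. When $N\ge c\kappa_T^{1/3}$, the time is $\tilde O(N\kappa_T^{1/3})$, compared with $\tilde O(N\sqrt{\kappa_T})$ for the deterministic version of ASGCD.

**Corollary 3.** *Suppose $|A_{ji}|\le1$ and $0<\epsilon\le1$. A probability vector $p$ that minimizes $\max_j(Ap)_j$ to within $\epsilon$ can be found in expected time*

$$\tilde O\big(N\epsilon^{-2/3}+\sqrt{cN}/\epsilon\big).$$

Only the columns need to be sparse. The variance-reduced methods of [24, 25] take time $\tilde O(N+\sqrt{N(n+d)}/\epsilon)$ and $\tilde O(N+\sqrt{c'N}/\epsilon)$, where $c'$ bounds the sparsity of both rows and columns. For $c=O(1)$ and one dense row, both bounds are $\tilde O(N/\epsilon)$, whereas ours is $\tilde O(N\epsilon^{-2/3})$ for $\epsilon\ge N^{-3/2}$. More generally, if $N\ge c\epsilon^{-2/3}$, the matrix-vector exponent of [11] is attained in running time for the column player.

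# APPENDIX

We use two standard facts.

**(F1)** If $\varphi$ is convex and $M$-smooth on $\mathbb R^d$ in the $\ell_1$-norm, then
$$\frac1{2M}\|\nabla\varphi(x)-\nabla\varphi(x')\|_\infty^2\le D_\varphi(x,x')\le\frac M2\|x-x'\|_1^2.$$
See, for example, [7, Lemma 14].

**(F2)** Suppose $x^+$ minimizes $\Phi$ over a convex set, $\Phi-t\varphi$ is convex for some $t\ge0$, and the convex function $\varphi$ is differentiable at $x^+$. Then $\Phi(x)\ge\Phi(x^+)+tD_\varphi(x,x^+)$ on that set. This follows from first-order optimality.

Since $\psi(b+\cdot)$ is Lipschitz on $\mathcal W$, the entropy keeps every $v$ in the interior of $\mathcal W$. Hence (F2) applies with $\varphi=\chi$.

### A. Proofs for Section II

*Proof of Lemma 1.* Choose $\xi\in\partial\psi(x_0)$ and put
$$\bar\psi_i(t)=\psi_i(x_{0,i}+t)-\psi_i(x_{0,i})-\xi_it\ge0.$$
For $p,q\in\mathbb R^d$, take the new components and regularizer to be
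$$f_j(x_0+p-q)+\langle\xi,p-q\rangle,\qquad\sum_i\big[\bar\psi_i(p_i)+\bar\psi_i(-q_i)\big].$$

If $p,q\ge0$, then $p_i-q_i\in[-q_i,p_i]$. Convexity and nonnegativity give $\bar\psi_i(p_i-q_i)\le\bar\psi_i(p_i)+\bar\psi_i(-q_i)$, with equality when $p_iq_i=0$. So the new objective is at least $F(x_0+p-q)-\psi(x_0)$, with equality for disjoint supports. It is therefore minimized by the positive and negative parts of $x^*-x_0$, and every $\epsilon$-solution yields one for (1).

The constants in (2) are preserved because $\|p-q\|_1\le\|(p,q)\|_1$. For $\lambda\|\cdot\|_1$ and $x_0=0$, take $\xi=0$. $\square$

*Proof of Lemma 2.* The increments of a convex function of one variable are nondecreasing. Since $u\le b$,
$$\psi(u+w)\le\psi(u)+\psi(b+w)-\psi(b).\tag{A.1}$$
As $B,\chi\ge0$, it follows that $\langle g,s\rangle+\gamma\psi(s)\le Q_g(u,w)$.

Let $u'=\min(s',b)\in\mathcal U$ and $w'=(s'-b)_+\in\mathcal W$. For this pair (A.1) is an equality. Also $B(u',z)\le B(s',z)$, because $b\ge z$. Therefore
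$$Q_g(u',w')\le\langle g,s'\rangle+\gamma\psi(s')+B(s',z)+W/8.$$
The assumption gives $Q_g(u,w)\le Q_g(u',w')+W/8$, which completes the proof. $\square$

*Proof of Lemma 3.* Let $s^\circ=u^\circ+w^\circ$, $g=\nabla H(s)$ and $g^\circ=\nabla H(s^\circ)$. The pair $(u^\circ,w^\circ)$ minimizes $Q_{g^\circ}$. Thus
$$\Delta=D_H(s,s^\circ)+\big[Q_{g^\circ}(u,w)-Q_{g^\circ}(u^\circ,w^\circ)\big],\tag{A.2}$$
and both summands are nonnegative. Define
$$\delta_i=g_i(u_i-u_i^\circ)+h_i(u_i)-h_i(u_i^\circ),\qquad\delta_0=\langle g,w-w^\circ\rangle+r(w)-r(w^\circ).$$
By convexity of $H$,
$$\delta_0+\sum_{i=1}^d\delta_i\ge\Delta.\tag{A.3}$$

*Coordinate step.* On $[0,b_i]$, the function $h_i$ is strongly convex with modulus $1/(b_i+\sigma)$. With $t=1/\rho_i$,
$$P^+-P\le t\big[g_i(\hat u_i-u_i)+h_i(\hat u_i)-h_i(u_i)\big]+\frac t2\Big(t\alpha T_1-\frac{1-t}{b_i+\sigma}\Big)(\hat u_i-u_i)^2.$$
The last term vanishes by (5). The bracket is at most $-\delta_i$ by the choice of $\hat u_i$. Hence
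$$\rho_i(V^+-V)\le-\delta_i.\tag{A.4}$$

*Greedy step.* Put $X=\nabla H_j(s)-\nabla H_j(\tilde s)$. Inserting $\nabla H_j(s^\circ)$ and using (F1) and (A.2), we get
$$\mathbb E\|X\|_\infty^2\le4\alpha L_1\big[D_H(s,s^\circ)+D_H(\tilde s,s^\circ)\big]\le4\alpha L_1(\Delta+\tilde\Delta).$$
Since $\hat g-g=X-\mathbb EX$, the triangle and Jensen inequalities give
$$\mathbb E\|\hat g-g\|_\infty^2\le16\alpha L_1(\Delta+\tilde\Delta).\tag{A.5}$$

The function $r$ is $\mu$-strongly convex, and $(m-1)\mu\ge\alpha T_1$. The computation for the coordinate step therefore applies again:
$$m(P^+-P)\le\langle g,v^+-w\rangle+r(v^+)-r(w)=-\delta_0+\langle g,v^+-w^\circ\rangle+r(v^+)-r(w^\circ).$$
By (F2) with $t=m+1$,
$$\langle\hat g,v^+-w^\circ\rangle+r(v^+)-r(w^\circ)\le mD_\chi(w^\circ,v)-(m+1)D_\chi(w^\circ,v^+)-mD_\chi(v^+,v).$$
Because $\mathbb E\hat g=g$ and $D_\chi(v^+,v)\ge\frac\mu2\|v^+-v\|_1^2$,
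$$\mathbb E\langle g-\hat g,v^+-w^\circ\rangle=\mathbb E\langle g-\hat g,v^+-v\rangle\le\frac{\mathbb E\|g-\hat g\|_\infty^2}{2m\mu}+m\,\mathbb ED_\chi(v^+,v).$$
Combine these three inequalities with (A.5) and $m\mu\ge32\alpha L_1$. The result is
$$m\,\mathbb E[V^+-V]\le-\delta_0-D_\chi(w^\circ,v)+\tfrac14(\Delta+\tilde\Delta).\tag{A.6}$$

*Snapshot.* Here $V^+-V=\frac12(\Delta-\tilde\Delta)$.

Now average over the choice of step. By (A.3), (A.4) and (A.6),
$$\rho\,\mathbb E[V^+-V]\le-\tfrac14\Delta-\tfrac14\tilde\Delta-D_\chi(w^\circ,v)\le-\tfrac14V.\qquad\square$$

*Proof of Theorem 1.* The set $\mathcal U+\mathcal W$ contains $z$ and has $\ell_1$-diameter at most $Z$. Put $K=\alpha T_1Z^2$ and $g^0=\nabla H(z)$.

The initial pair minimizes the linearization of $P$ at $z$. That linearization lies between $P-K/2$ and $P$, so initially $\Delta=\tilde\Delta\le K/2$. By (F2) and the optimality of $w^\circ$, the initial $v$ satisfies
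$$D_\chi(w^\circ,v)\le\langle g^0,w^\circ-v\rangle+r(w^\circ)-r(v)\le\langle g^0-g^\circ,w^\circ-v\rangle\le K.$$
Hence $V_0\le3K$.

At any later state, (A.2) and (F1) give
$$G(u,w)\le\Delta+Z\|g-g^\circ\|_\infty\le\Delta+\sqrt{2K\Delta}.$$
So the stopping test succeeds whenever $V\le\eta:=\min\{W/16,\ W^2/(512K)\}$.

Consider the process continued without stopping. By Lemma 3, $V_t$ is a nonnegative supermartingale. Its maximal inequality gives
$$\Pr\Big[\sup_{t'\ge t}V_{t'}>\eta\Big]\le\frac{3K}\eta e^{-t/(4\rho)}.$$
The probability of no snapshot in steps $t+1,\dots,2t$ is at most $e^{-t/\rho}$. Thus the algorithm runs beyond step $2t$ with probability at most $(1+3K/\eta)e^{-t/(4\rho)}$, and its expected length is $O(\rho\ell)$.

The type of a step is independent of the event that the step is reached. Multiplying the expected length by the probability of each type proves the stated counts. $\square$

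### B. Proofs for Section III

*Proof of Lemma 4.* Let $x=(\Gamma y+\gamma s)/(\Gamma+\gamma)$, so that $g=\gamma\nabla f(x)$. Apply the tangent inequality for $f$ at $x$ to the points $y$ and $x^*$, with weights $\Gamma$ and $\gamma$. Together with convexity of $\psi$, this gives
$$(\Gamma+\gamma)F(x)\le\Gamma F(y)+\gamma F(x^*)+\langle g,s-x^*\rangle+\gamma\big[\psi(s)-\psi(x^*)\big].$$
The update satisfies $\Gamma^+y^+=(1-\theta)\Gamma y+\theta(\Gamma+\gamma)x$, and the two weights sum to $\Gamma^+$. Hence
$$\Gamma^+\big(F(y^+)-F(x^*)\big)\le\Gamma\big(F(y)-F(x^*)\big)+\theta\langle g,s-x^*\rangle+\theta\gamma\big[\psi(s)-\psi(x^*)\big].$$

Since $\mathrm{ex}(\theta)\le W$, Lemma 2 applies with $s'=z^+$. It allows us to replace $s$ by $z^+$ on the right, at an additional cost $\theta B(z^+,z)+\theta W/4$. By (F2),
$$\theta\langle g,z^+-x^*\rangle+\theta\gamma\big[\psi(z^+)-\psi(x^*)\big]\le B(x^*,z)-B(x^*,z^+)-B(z^+,z).$$
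As $\theta\le1/2$, we obtain
$$\Psi^+\le\Psi-\tfrac12B(z^+,z)+W/8.\tag{A.7}$$

The $i$-th term of $B(\cdot,z)$ is nonnegative and convex, and its slope at $b_i$ equals $1$. Therefore $B(z^+,z)\ge\mathrm{ex}(\theta)$. In a short iteration this is at least $W/2$, so (A.7) proves both claims about $\Psi$.

Initially,
$$\Psi=B(x^*,0)\le\sum_ix_i^*\log(1+x_i^*/\sigma)\le R\Lambda.$$
The long iterations add at most $SW/8=R/8$ in total, so $\Psi\le2R\Lambda$ throughout. Since $\Psi\ge0$, there are at most $8\Lambda S+S$ short iterations, and at most $10\Lambda S$ iterations altogether.

Finally, $p\log(p/q)-p+q\ge q/2-p\log2$ for $p,q>0$, as one sees by minimizing the difference over $q$. Take $p=x_i^*+\sigma$ and $q=z_i+\sigma$, and sum over $i$:
$$\sum_i(z_i+\sigma)\le2B(x^*,z)+4R\log2\le7R\Lambda.$$
Multiplying by $e$ gives the last claim. $\square$

*Proof of Theorem 2.* The weight $\Gamma$ never decreases. In a long iteration,
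$$\sqrt{\Gamma+\gamma/2}-\sqrt\Gamma\ge\frac{\gamma}{4\sqrt{\Gamma+\gamma}}=\frac{\sqrt\alpha}4.$$
At termination, therefore, $\Gamma\ge\alpha S^2/16=2R\Lambda/\epsilon$. Lemma 4 gives $F(y)-F(x^*)\le\Psi/\Gamma\le\epsilon$.

By Lemma 4 and (5), every call to MCD has
$$m=1+O\Big(\frac{\Lambda^2\kappa_L}{S^3}\Big),\qquad\sum_i(\rho_i-1)=O\Big(\frac{\Lambda^2\kappa_T}{S^2}\Big),\qquad\frac{\alpha T_1Z^2}W=O(\Lambda^3\kappa_T).\tag{A.8}$$
The initialization costs two passes and a snapshot costs one. A greedy step costs $2/n$ and a coordinate step costs $O(1/d)$. By Theorem 1, the conditional expected cost of each call is
$$O\Big(\log(2+\Lambda\kappa_T)\Big[1+\frac{\Lambda^2\kappa_L}{nS^3}+\frac{\Lambda^2\kappa_T}{dS^2}\Big]\Big).$$
There are at most $10\Lambda S$ calls, which proves (6). The stated choice of $S$ gives (7). $\square$

*Proof of Corollary 1.* A point with error at most $\epsilon'\le\epsilon_0$ lies within distance $R=\sqrt{2\epsilon'/\nu}$ of $X^*$. Apply Theorem 2 from that point with target $\epsilon'/2$. Then $\kappa_L=4L_1/\nu$ and $\kappa_T=4T_1/\nu$. Repeat $\lceil\log_2(\epsilon_0/\epsilon)\rceil$ times. $\square$

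### C. Proofs for Section IV

*Proof of Theorem 3.* We hide a chain quadratic of the kind used in [1] among both the coordinates and the components. Let
$$k=\min\big\{\lfloor d/2\rfloor,\ \lfloor(\kappa_L/(5n))^{1/3}\rfloor\big\}\ge1.$$
Draw distinct coordinates $i_1,\dots,i_k$ uniformly. Independently, draw $j_1,\dots,j_k\in[n]$ uniformly with replacement. With $x_{i_0}$ denoting the constant $R/k$, set
$$f_j(x)=\frac{L_1}4\sum_{t:\,j_t=j}(x_{i_{t-1}}-x_{i_t})^2.$$

Each coordinate occurs in at most two terms. The Hessian entries of $f_j$ and $f$ are therefore at most $L_1$ and $L_1/n$ in absolute value, which gives (2).

The point with all chain coordinates equal to $R/k$ and all others zero has $f=0$ and norm $R$. Hence $\min F\le\lambda R\le\epsilon/5$, and some minimizer has norm at most $R$. If $x_{i_k}=0$, the Cauchy–Schwarz inequality gives
$$F(x)\ge\frac{L_1R^2}{4nk^3}\ge\frac54\epsilon.$$
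So a successful output must have $x_{i_k}\ne0$.

Divide the run into phases. Phase $t$ ends at its first sample query with index $j_t$ or coordinate query with index $i_t$. At that moment we reveal $(i_t,j_t)$.

By induction, query points in phase $t$ are supported on $\{i_1,\dots,i_{t-1}\}$. At such points, all terms after the $t$-th have zero gradient. The answer to a query that does not end the phase is determined by the pairs already revealed. Conditional on the history, $j_t$ is thus uniform among the components not tried in this phase. Likewise, $i_t$ is uniform among the coordinates neither revealed nor tried in this phase.

Suppose the current phase has so far cost at most $1/4$ of a pass. Then at least $3n/4$ components and $d/4$ coordinates remain possible. A query of cost $\beta$ therefore ends the phase with probability at most $4\beta$.

Let $C$ be the total cost. The expected number of phases ending in this way is at most $4\,\mathbb EC$. Every other completed phase costs more than $1/4$, so there are at most $4C$ of those. Success requires all $k$ phases. Hence $k/2\le8\,\mathbb EC$, which is the lower bound.

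It remains to check that AMCD is zero-respecting. Consider a coordinate of (1) in which all answers so far are zero. For its two copies in Lemma 1, the entries of $z$ and $u$ remain zero because $\lambda\ge0$. The entries of $v$ are equal by symmetry and strict convexity, and so are those of $w$ and $y$. The difference between the copies is thus zero at every query point and in the output.

If $d\ge n^{2/3}\kappa_L^{1/3}$, both the lower bound and (7) have order $(\kappa_L/n)^{1/3}$, up to logarithms. $\square$

*Proof of Corollary 2.* Treat the average loss as one $T_1$-smooth component, and maintain $Ax$ at the current query point. A coordinate step changes one entry of that point. It takes $O(c_i+\log d)$ time, including sampling, where $c_i$ is the number of nonzeros in the column. The initialization, a greedy step and a snapshot each take $O(N)$ time by Remark 1.

We also need to implement step 3 of Alg. 2. Absorb the linear regularizer into $g$. Then
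$$\mathrm{ex}(\theta)=\sum_i(z_i+\sigma)(e^{-\theta g_i}-e)_+,$$
which is nondecreasing. In a short iteration, $J=\max_i(-g_i)$ is positive. At $\theta J=\log(e+d)$ we have $\mathrm{ex}(\theta)\ge\sigma d\ge W$. Up to that point, $\mathrm{ex}$ is $O(dR\Lambda)$-Lipschitz in the variable $\theta J$. Thus $O(\log(dS))$ bisection steps, each of cost $O(d)$, find a value in $[W/2,W]$.

We have $\sum_i\rho_ic_i\le2N+c\sum_i(\rho_i-1)$. By Theorem 1 and (A.8), the total expected time is
$$\tilde O\big(NS+N\kappa_T/S^2+c\kappa_T/S\big).$$
Choose $S=\lceil\kappa_T^{1/3}+\sqrt{c\kappa_T/N}\,\rceil$. $\square$

*Proof of Corollary 3.* Assume $d\ge2$, the other case being trivial. Let $M=A+3\cdot\mathbf1\mathbf1^T$, whose entries lie in $[2,4]$. For a probability vector $p$, put $\vartheta(p)=\max_j(Mp)_j$, and let $\vartheta^*$ be its minimum. With $\tau=\epsilon/(32\log(n+1))$, define
$$f(x)=\tau\log\Big(1+\sum_je^{((Mx)_j-1)/\tau}\Big)-\mathbf1^Tx,\qquad f_0(x)=\Big(\max_j(Mx)_j-1\Big)_+-\mathbf1^Tx.$$
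Then $f_0\le f\le f_0+\epsilon/32$, and $f$ is convex and $(16/\tau)$-smooth in the $\ell_1$-norm.

For $t\ge0$, we have $f_0(tp)\ge-1/\vartheta(p)$, with equality at $t=1/\vartheta(p)$. We also have $f_0(tp)\ge t-1$. Hence $f$ has a negative minimum over $x\ge0$, attained at a point of norm at most $1$.

Run Alg. 2 with $\psi=0$, $R=1$ and accuracy $\epsilon/32$. Its output satisfies
$$f_0(y)\le-1/\vartheta^*+\epsilon/16<0,$$
so $y\ne0$. For $p=y/\|y\|_1$,
$$\vartheta(p)-\vartheta^*\le16\Big(\frac1{\vartheta^*}-\frac1{\vartheta(p)}\Big)\le\epsilon.$$

Maintain $Ax$, $\mathbf1^Tx$ and $\sum_je^{(Ax)_j/\tau}$. A partial derivative and a coordinate update then take $O(c_i)$ time. The proof of Corollary 2 applies with $\kappa_T=O(\epsilon^{-2}\log(n+1))$. $\square$
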